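# The Price of a Small Cache in Backtracking Search for #SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Backtracking model counters owe much of their speed to a cache. Bacchus, Dalmao and Pitassi showed that restricting their algorithm #DPLL-Cache to linear space multiplies the exponent of its width-based time bound by only $O(\log n)$. We show that no comparable guarantee holds instance by instance. For every $\epsilon>0$ there are polynomial-size CNF formulas on $n$ variables, with clauses of logarithmic length, and a polynomial $W$ much larger than their size, such that #DPLL-Cache takes time $W^{1+\epsilon}$, while with memory $W^\alpha$ backtracking needs time $2^{(1-\alpha-\epsilon)n}$. On these formulas the exponent is tight up to $2\epsilon n$ for all $\alpha\in[\epsilon,1]$. With clauses of constant length, depending on $\epsilon$, memory $W^{1-\epsilon}$ forces time $2^{n^{1-\epsilon}}$.

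The lower bounds are unconditional. They cover every algorithm that counts by branching on input variables and multiplying independent components, under any variable ordering and eviction policy. We also answer an open question of Bacchus et al.: #DPLL-Cache can run in polynomial time on formulas where DDP, RC-Cache$^+$ and AND/OR-Cache$^+$ all need time $2^{(1-\epsilon)n}$.

## 1. Introduction

Counting the models of a CNF formula (#SAT) is a basic step in exact probabilistic inference. A standard method is to search by backtracking, split the remaining formula into components, and remember the components already solved. Bacchus, Dalmao and Pitassi (2009) analyzed this method. On formulas with $n$ variables and branch width $w$, their algorithm #DPLL-Cache runs in time $n^{O(1)}2^{O(w)}$. Its linear-space variant #DPLL-Space runs in time $2^{O(w\log n)}$. These bounds match those of recursive conditioning (Darwiche, 2001).

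Recursive conditioning without propagation actually spends $2^{\Omega(w)}$ steps. For that algorithm the two bounds therefore say something about each instance: a run of time $T$ can be replaced by a linear-space run of time $T^{O(\log n)}$. The attraction of backtracking, however, is that it can be far faster than the width predicts. Does this speed survive, at a moderate cost, when the cache has to shrink?

We show that it can be lost entirely. For every $\epsilon>0$ and every polynomial memory bound, we give formulas that #DPLL-Cache solves in polynomial time, but on which backtracking within that memory needs time $2^{(1-\epsilon)n}$. This is essentially the cost of listing all assignments. We also determine what happens between the two extremes. On our formulas, the logarithm of the optimal time falls linearly with the logarithm of the memory, up to an arbitrarily small error. The formulas use a randomly chosen table and have clauses of length $O(\log n)$. A variant has clauses of constant length and a slightly weaker bound.

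Bacchus et al. asked whether #DPLL-Cache can be superpolynomially faster than three algorithms with dynamic variable ordering, namely DDP, RC-Cache$^+$ and AND/OR-Cache$^+$. They conjectured that it can. The same formulas confirm this, with essentially the largest possible gap.

Section 2 defines the model and reviews earlier lower bounds. Section 3 presents the formulas and the tradeoff, and Section 4 derives the separation. Sections 5 and 6 discuss the scope of the results and the questions that remain. The proofs of the theorems are in the appendix.

## 2. Background

### 2.1 Formulas and Algorithms

A CNF formula $\phi$ is a set of clauses, and $|\phi|$ is its length in bits. We call it *monotone* if all its literals have the same sign. An assignment is identified with the set of variables it makes true. The *value* of a formula is the fraction of assignments that satisfy it. We write $[d]=\{1,\dots,d\}$ and $\binom{b}{\le k}=\sum_{j\le k}\binom bj$. Logarithms are to base 2.

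We use the algorithms as specified by Bacchus et al. (2009).

- **#DPLL-SimpleCache** branches on a variable, averages the two resulting values, and caches every reduced formula it solves. The cache key is the set of reduced clauses.
- **#DPLL-Cache** also splits formulas into variable-disjoint components and caches these separately. It may interleave work on different components.
- **#DPLL-Space** is the same, except that each call deletes the components it created from the cache before returning.
- **DDP** (Bayardo & Pehoushek, 2000) splits into components and has no cache.
- **RC-Cache$^+$** and **AND/OR-Cache$^+$** extend recursive conditioning and AND/OR search (Dechter & Mateescu, 2007). They follow a fixed branch decomposition or pseudo tree, but order the variables dynamically within each cutset or chain.

### 2.2 Traces and Memory

A *backtracking counter* is any algorithm that obtains values only in the following three ways.

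1. It gives value 0 to an unsatisfiable formula or value 1 to a valid one.
2. It averages the values of $\psi|_{x=0}$ and $\psi|_{x=1}$, for an input variable $x$, to get the value of $\psi$.
3. It multiplies the values of two formulas on disjoint variables to get the value of their conjunction.

A value held for one formula may be used for any equivalent formula. The *memory* of a run is the largest number of formulas whose values are held at once, in the cache or on the stack. Our lower bounds charge nothing for any other computation. In particular, they allow free tests of satisfiability and equivalence, and free choice of the variables to branch on and the entries to evict.

Following Huang and Darwiche (2007), we describe a run by its trace, which is a decision-DNNF. We also retain the order in which its nodes are computed. Let $V(f)$ be the set of variables on which the Boolean function $f$ depends.

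**Definition 1 (Trace)** A *trace* for $\phi$ of *length* $T$ is a sequence $f_1,\dots,f_T$ of Boolean functions on the variables of $\phi$, with $f_T\equiv\phi$. Each line $u$ is one of the following:

- a *constant*;
- a *branch* on a variable $x$, with premises $v,v'<u$ such that $f_v=f_u|_{x=0}$ and $f_{v'}=f_u|_{x=1}$;
- a *product*, with premises $v,v'<u$ such that $f_u=f_v\wedge f_{v'}$ and $V(f_v)\cap V(f_{v'})=\emptyset$.

For $\tau\in[T]$, the set $\mathrm{Mem}(\tau)$ consists of line $\tau$ and every earlier line that is a premise of a line after $\tau$. The *space* of the trace is $\max_\tau|\mathrm{Mem}(\tau)|$.

List the formulas of a run in the order in which their values are obtained, repeating a formula if it is recomputed. The result is a trace whose length is at most the running time and whose space is at most the memory. It therefore suffices to prove lower bounds for traces.

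### 2.3 Earlier Lower Bounds

Lower bounds on the length of traces and related circuits were proved by Beame, Li, Roy and Suciu (2013), Razgon (2016), and Amarilli, Capelli, Monet and Senellart (2020). These hold regardless of memory, so they say nothing about formulas that are easy with a full cache. Capelli (2017) gave formulas with linear-size decision-DNNFs whose structured DNNFs have size $2^{\Omega(\sqrt n)}$. That result already separates search from methods tied to one decomposition, and it is the closest precedent for Section 4.

Chen, Reidl, Rossmanith and Sánchez Villaamil (2016) proved space lower bounds for a restricted model of dynamic programming. Deeds, Merkl, Pichler and Suciu (2025) gave time-space upper bounds for sum-product queries and conjectured a lower bound.

The closest tradeoffs come from proof complexity. Ben-Sasson and Nordström (2011) proved exponential tradeoffs for resolution, with space smaller than the formula. Beame, Beck and Impagliazzo (2016) and Beck, Nordström and Tang (2013) reached space larger than the formula, but on their instances the loss in time is at most quasipolynomial. We know of no published exponential tradeoff for model counting with memory larger than the formula.

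Our proof borrows three ideas.

- Subdividing time and examining the memory at the boundaries comes from pebbling (Lengauer & Tarjan, 1982) and from Beame et al. (2016).
- Covering a small set by the zeros of a low-degree polynomial is the polynomial method (Dvir, 2009). Our use of it along coordinate lines resembles that of Balister, Bollobás, Lee and Narayanan (2018).
- Describing a zero of a polynomial by all but one of its coordinates and a short index is used by Atserias and Tzameret (2025) to prove the Schwartz–Zippel lemma.

## 3. Using DPLL with a Bounded Cache

### 3.1 Register Formulas

Our formulas describe a collection of time-stamped writes to $K$ registers, together with at most one test of the final contents.

The parameters are positive integers $d,K,g,r,t$. Put $b=gr$ and $k=gt$. There are $n=db$ variables $x_{i,j}$, with $i\in[d]$ and $j\in[b]$. The variables with first index $i$ form *block* $i$. A *word* is a $k$-element subset of $[b]$. For a word $y$, put $y^i=\{x_{i,j}:j\in y\}$. An assignment *holds* $y$ in block $i$ if its intersection with that block is $y^i$.

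Each word is given a *type*, which has one of two forms:

- $\mathrm{write}(c,s)$, with a *register* $c\in[K]$ and a *stamp* $s\in[d]$;
- $\mathrm{test}(c,s_0,i_0,j)$, with $c\in[K]$, $s_0,i_0\in[d]$ and $j\in[b]$.

We want the type of a block to stay undecided until most of its variables have been read.

**Definition 2 (Flexible typing)** The typing is *flexible* if, for all disjoint $P,U\subseteq[b]$ with $|P|=k-t+1$ and $|U|=r-1$, every type is the type of some word $y$ with $P\subseteq y\subseteq P\cup U$.

For the parameters we use, a random typing is flexible with high probability.

A word $y$ of type $\mathrm{write}(c,s)$ placed in block $i$ has *rank* $(s,i)$. Ranks are ordered lexicographically. This write *fails* the type $\mathrm{test}(c,s_0,i_0,j)$ if

$$(s,i)>(s_0,i_0),\qquad\text{or}\qquad (s,i)=(s_0,i_0)\ \text{ and }\ j\in y .$$

It fails no test of another register.

**Definition 3 (Register formula)** Given a flexible typing, $\phi$ has the clause $\bigvee_{x\in Z}\neg x$ for each of the following sets $Z$:

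1. every set of $k+1$ variables from one block;
2. every $y^i\cup z^{i'}$ with $i\ne i'$, where $y$ and $z$ are both tests;
3. every $y^i\cup z^{i'}$ with $i\ne i'$, where $y$ is a write that, placed in block $i$, fails the type of $z$.

Thus an assignment is a model exactly when each block has at most $k$ true variables, at most one block holds a test, and no write that is held fails that test.

**Lemma 1** (i) Of two writes to the same register in different blocks, the one of higher rank fails every test that the other fails. (ii) The set of test types failed by a write is nonempty and determines its word.

**Proof:** If the lower write fails $\mathrm{test}(c,s_0,i_0,j)$, its rank is at least $(s_0,i_0)$, so the higher rank exceeds $(s_0,i_0)$. This gives (i). Words are nonempty, so the rank of a write is the largest pair $(s_0,i_0)$ among the tests it fails. Its word is the set of $j$ for which it fails the test with that pair. This gives (ii). □

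### 3.2 The Tradeoff

A search that proceeds block by block needs to distinguish only the highest write to each register and the test seen so far. For constant $K$ this leaves polynomially many subproblems. Their number grows as the $K$th power of the number of words, while the size of $\phi$ grows only as its square. The natural cache is therefore much larger than the formula. Our main theorem shows that almost all of it, on a logarithmic scale, is needed.

**Theorem 1** For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For infinitely many $n$ there are a monotone CNF formula $\phi$ on $n$ variables, with clauses of length at most $C\log n$, and a number $W\le n^C$ with $|\phi|\le W^\epsilon$, such that:

(a) #DPLL-SimpleCache and #DPLL-Cache, with a static variable ordering, solve $\phi$ in time at most $W^{1+\epsilon}$.

(b) For every $\alpha\in[0,1]$, every trace for $\phi$ of space at most $W^\alpha$ has length at least $2^{(1-\alpha-\epsilon)n}$.

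(c) For every $\alpha\in[\epsilon,1]$, #DPLL-SimpleCache, with a static ordering and a cache that is periodically emptied, solves $\phi$ with memory at most $W^\alpha$ in time at most $2^{(1-\alpha+\epsilon)n}$.

Applying the theorem with $\epsilon/(q+1)$ in place of $\epsilon$ gives the following.

**Corollary 1** For all $q\ge1$ and $\epsilon\in(0,1)$ there is a family of polynomial-size CNF formulas that #DPLL-Cache solves in polynomial time, and on which every backtracking counter with memory $|\phi|^q$ takes time at least $2^{(1-\epsilon)n}$.

Taking words of constant size gives clauses of constant length.

**Theorem 2** For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For infinitely many $n$ there are a monotone CNF formula $\phi$ on $n$ variables, with clauses of length at most $C$, and a number $W\le n^C$ with $|\phi|\le W^\epsilon$, such that statement (a) holds and every trace for $\phi$ of space at most $W^{1-\epsilon}$ has length at least $2^{n^{1-\epsilon}}$.

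For the lower bounds, an adversary walks backwards through the trace and answers most queries from a prescribed bit string. When a block has been almost entirely read, the adversary may turn it into the newest write to a register of its choice. No ordering of the variables prevents this.

The current line nearly determines the register contents. Hence few contents are compatible with the memory at a given time, and they all lie among the zeros of a low-degree polynomial. As long as the adversary keeps that polynomial nonzero, the walk cannot pass that time. We use two such polynomials at each block. One lets the adversary find an old word that is cheap to describe. The other ensures that if replacing this word is unsafe, then the new word is cheap to describe. Each block then costs about $\alpha b$ bits, and the rest of the bit string must be encoded in the number of the last line reached. This requires about $2^{(1-\alpha)n}$ lines.

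## 4. Comparing Algorithms for #SAT

Bacchus et al. separate #DPLL-Cache from the statically ordered versions of recursive conditioning and AND/OR search. Their argument does not apply to the dynamically ordered versions or to DDP. The register formulas handle all three.

**Theorem 3** For every $\epsilon\in(0,1)$ there is a family of polynomial-size monotone CNF formulas that #DPLL-Cache solves in polynomial time, while each of DDP, #DPLL-Space, RC-Cache$^+$ and AND/OR-Cache$^+$ takes time at least $2^{(1-\epsilon)n}$. This holds for all their nondeterministic choices, and for the last two it holds with unlimited memory.

All four algorithms can solve any formula in time $2^n|\phi|^{O(1)}$, so the gap is optimal up to $\epsilon$.

The bounds for DDP and #DPLL-Space follow from Theorem 1. The other two are elementary and come from indexing the cache by assignments. Bacchus et al. expected a separation to exploit the freer variable ordering of #DPLL-Cache, or its ability to interleave components. Neither is needed. It is enough to recognize that different assignments leave the same set of clauses.

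## 5. Impact on Practice

Solvers in the line of Cachet (Sang, Bacchus, Beame, Kautz, & Pitassi, 2004) discard cache entries to stay within memory. Theorem 1 shows that no eviction policy for a backtracking counter can guarantee a modest slowdown relative to an unlimited cache. Restarts, better branching heuristics and faster detection of unsatisfiable subformulas do not change this. Nor does replacing the input by an equivalent formula on the same variables. The same applies to conditioning in Bayesian networks, since the value of $\phi$ is the probability of evidence in a network with $n$ fair root variables and one observed deterministic node per clause.

These are worst-case statements with definite limits. The lower bounds do not cover algorithms that introduce new variables, subtract counts, or identify components up to renaming. The upper bounds use the set of reduced clauses as the cache key, and we do not claim them for keys built from clause identifiers. Finally, the formulas are dense. Their size is a polynomial in $n$ whose degree depends on $\epsilon$.

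## 6. Final Remarks

The time-space tradeoff of Bacchus et al. is a statement about width, and it cannot be strengthened to a statement about the actual running time of #DPLL-Cache. The register formulas have a complete primal graph. All of the speed of #DPLL-Cache on them comes from structure that width does not measure, and backtracking can exploit that structure only with a large cache.

We do not know whether the bound of Theorem 2 can be raised to $2^{\Omega(n)}$. We also do not know whether an exponential tradeoff with superlinear memory holds for 3-CNF formulas, or for formulas with $O(n)$ clauses.

## Appendix A. Proofs

### A.1 Parameters

The integers $g\ge3$ and $K\ge3g+1$ are constants, and $d$ tends to infinity. We use two settings of $r$ and $t$:

- **(L)** $t=\lceil\frac32\log d\rceil$ and $r=2t$, for Theorem 1.
- **(C)** $t\ge10$ is constant and $r=\lceil d^{3/t}\rceil$, for Theorem 2.

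In both settings $r\le d^{0.3+o(1)}$. For each fixed integer $j\ge1$, both $\binom{jr}{jt}$ and $\binom{jr}{\le jt}$ equal $d^{3j+o(1)}$. Indeed, in (L) they lie between $2^{jr}/(jr+1)$ and $2^{jr}$, and in (C) they are $\Theta(r^{jt})$. We may therefore write

$$M=\binom bk=d^{3g+o(1)},\qquad \beta=\binom b{\le k}=d^{3g+o(1)},$$

$$E=\binom{b-r}{k-t}=d^{3g-3+o(1)},\qquad \gamma=\binom r{\le t}=d^{3+o(1)} .$$

Put $W=d^{3gK}$. The formula has at most $dbM+d^2M^2$ clauses, each of length at most $2k$. Hence $|\phi|\le d^{7g}$ for large $d$.

**Lemma 2** In either setting, a uniformly random typing is flexible with probability $1-o(1)$.

**Proof:** The number of types is $Q=Kd+Kd^2b=O(d^2r)$. Each pair $(P,U)$ allows $\binom{r-1}{t-1}=\frac tr\binom rt\ge d^{3-o(1)}/r$ words. The probability that these words miss a given type is at most

$$\exp\!\big(-d^{1-o(1)}/r^2\big)\le\exp\!\big(-d^{0.4-o(1)}\big).$$

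There are at most $3^bQ\le\exp(d^{0.3+o(1)})$ choices of a pair and a type. A union bound finishes the proof. □

From now on we fix a flexible typing and let $\phi$ be its register formula.

### A.2 Counting Subproblems

Let $1\le m\le b$, and let $\rho$ assign the first $b-m$ variables of every block. Order the remaining variables block by block. A *prefix* is an assignment $\sigma$ to an initial segment of this order.

**Lemma 3** As $\sigma$ ranges over the prefixes for which $\phi|_{\rho\sigma}$ has no empty clause, the number of distinct pairs (length of $\sigma$, $\phi|_{\rho\sigma}$) is at most

$$R_m=(n+1)\,\beta\,\big(d\min(M,2^m)+1\big)^{K+1}.$$

**Proof:** Fix the length of $\sigma$. Call a block *finished* if all its variables are assigned, and call the first unfinished block *current*. As there is no empty clause, every block has at most $k$ true variables, and at most one finished block holds a test. Record the following:

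- the true variables of the current block, if there is one;
- the test held in a finished block, if there is one;
- for each register, the block and word of the highest write held in a finished block, if there is one.

At most $\min(M,2^m)$ words per block are consistent with $\rho$. So there are at most $R_m/(n+1)$ records, and it suffices to show that the record determines $\phi|_{\rho\sigma}$.

Clauses lying entirely in finished blocks are satisfied. The reduction of a clause that avoids the finished blocks depends only on $\rho$ and the current block. Every other clause comes from a set $y^i\cup z^{i'}$ with $i$ finished and $i'$ unfinished. Such a clause is satisfied unless block $i$ holds $y$, in which case it has the same reduction as $\bigvee_{x\in z^{i'}}\neg x$.

Since formulas are sets of clauses, it remains to determine which pairs $(z,i')$ arise in this way. If $z$ is a write, this depends only on the recorded test. If $z$ is a test, it depends only on whether a test was recorded and, by Lemma 1(i), on the recorded writes. □

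### A.3 Walks in a Trace

Fix a trace for $\phi$ of length $T$ and space at most $S$, and write $V_u=V(f_u)$. A *script* is a binary string of length $b-r$ with exactly $k-t$ ones. There are $E$ scripts. Give each block $i$ a script $a_i$.

A *walk* maintains a line $u$, an assignment $A$, and a set of *read* variables. Initially $u=T$, $A=\emptyset$, and nothing is read. A block is *open* until $b-r$ of its variables have been read, at which point it *closes*. A variable is *free* if it is unread and lies in an open block. A *completion* of block $i$ is a word $y$ such that $y^i$ agrees with $A$ on the read variables of that block.

One step of the walk is as follows.

- **Line $u$ is a branch on $x$.** If $x$ is free, say in block $i$, mark it as read, take the next unused bit of $a_i$, and add $x$ to $A$ if that bit is 1. If block $i$ thereby becomes the $s$th block to close, the walk may choose to *install* a completion $y$ of type $\mathrm{write}(c,s)$, for some $c$, by adding $y^i$ to $A$. Whether or not $x$ was free, move to the premise given by the value of $x$ in $A$.
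- **Line $u$ is a product.** Move to the premise that depends on all the free variables.

The walk stops after the step in which the $(d-2)$th block closes, so at least two blocks are always open. Its only choices concern installation. A *position* is its state before or after a step.

A block without an installed word has at most $k-t$ variables in $A$. So $A$ holds no words other than the installed writes, and it is always a model of $\phi$.

**Lemma 4**

(i) Let $x$ be an unread variable of a block that is open or is just closing. For every type, the block has a completion of that type in which $x$ is true.

(ii) Let $x,x'$ be free variables in different blocks. There is a set $Z$ of free variables containing both, such that $A\cup Z$ is not a model but $A\cup Z'$ is a model for every $Z'\subsetneq Z$.

**Proof:** For (i), assign the unused bits of the script to unread variables of the block other than $x$. There are now $k-t$ true variables and $r$ unassigned ones, including $x$. Apply flexibility, taking $P$ to index the true variables together with $x$, and $U$ to index the other $r-1$ unassigned variables.

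For (ii), let the blocks be $i$ and $i'$. By (i) they have completions $y$ and $z$ of type $\mathrm{test}(1,d,1,1)$ that make $x$ and $x'$ true. Put $Z=(y^i\cup z^{i'})\setminus A$. This is a set of free variables containing $x$ and $x'$. The assignment $A\cup Z$ holds two tests, so it is not a model. For $Z'\subsetneq Z$, the assignment $A\cup Z'$ holds at most one test. Every installed write has stamp less than $d$, so none fails it. □

**Lemma 5** Every step of a walk is well defined, and at every position the following hold:

- **(I1)** $f_u(B)=\phi(B)$ for every assignment $B$ that agrees with $A$ outside $V_u$.
- **(I2)** $V_u$ contains every free variable and no read variable.

**Proof:** Initially $f_T\equiv\phi$, and $\phi$ depends on every variable by Lemma 4(ii).

Suppose both properties hold at $(u,A)$ and the walk has not stopped. By (I2), line $u$ is not a constant. Let $A'$ be the assignment after the step, with $A'=A$ at a product. Any variables added were free, so they lie in $V_u$. Thus (I1) also holds for $(u,A')$, and in particular $f_u(A')=1$.

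Call a premise *eligible* if it is the selected premise of a branch, or either premise of a product. For an eligible $v$ we have $V_v\subseteq V_u$. At a product this uses the fact that both factors are true at $A'$.

Let $B$ agree with $A'$ outside $V_v$. Then $f_v(B)=f_u(B)$. At a branch, this is because the branch variable is outside $V_v$ and so has its selected value. At a product, it is because the other factor has the same value at $B$ as at $A'$, namely 1. Also $f_u(B)=\phi(B)$, since $V_v\subseteq V_u$. So (I1) holds for $(v,A')$ whenever $v$ is eligible.

Now take $x,x'$ in different blocks, both free after the step, and take $Z$ from Lemma 4(ii) for $A'$. Since $Z\subseteq V_u$, we have $f_u(A'\cup Z)=0$. A branch variable is not free after the step, so it is not in $Z$. Hence $f_v(A'\cup Z)=0$ for some eligible $v$. By (I1) for $v$,

$$\phi\big(A'\cup(Z\cap V_v)\big)=f_v\big(A'\cup(Z\cap V_v)\big)=f_v(A'\cup Z)=0 .$$

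The minimality of $Z$ gives $Z\subseteq V_v$.

So any two free variables in different blocks lie together in $V_v$ for some eligible $v$. These pairs form a connected graph on the free variables, and the premises of a product depend on disjoint sets. Therefore exactly one eligible premise depends on all the free variables. It depends on no read variable, because $V_v\subseteq V_u$ and a premise of a branch does not depend on the branch variable. □

Line numbers decrease along a walk. Every walk therefore ends, and by Lemma 5 it ends by closing $d-2$ blocks.

Identify the words with the integers $1,\dots,M$. The *contents* at a position is the vector $h\in\{0,\dots,M\}^K$, where $h_c$ is the word most recently installed for register $c$, or 0 if there is none. Since stamps increase, $h_c$ is the highest installed write to $c$. Let $L(u)$ be the set of contents that occur at line $u$, over all scripts and all walks.

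**Lemma 6** For every line $u$, we have $|L(u)|\le\Lambda$, where $\Lambda=d\beta\,(d\gamma)^K$.

**Proof:** Consider a position with line $u$, assignment $A$ and contents $h$. Record an open block $i$ and the intersection of $A$ with it. There are at most $d\beta$ possibilities. By (I2), the read variables of block $i$ are those outside $V_u$. So this record and $u$ determine the completions of block $i$.

For each register $c$, also record the set $Z_c$ of variables of the installed copy of $h_c$ that lie in $V_u$. Take $Z_c=\emptyset$ if $h_c=0$. By (I2), a closed block meets $V_u$ in at most $r$ variables, and at most $t$ of these belong to its installed word. So, given $u$, there are at most $d\gamma$ possibilities for $Z_c$.

We show that $u$ and the record determine $h$. For a test type $\theta$, choose a completion $z$ of block $i$ of type $\theta$, and put

$$B_0=(z^i\cap V_u)\cup Z_1\cup\dots\cup Z_K,\qquad B=B_0\cup(A\setminus V_u).$$

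The value $f_u(B_0)$ is determined by $u$ and the record. By (I1), $f_u(B_0)=f_u(B)=\phi(B)$.

In $B$, block $i$ holds $z$, and every nonzero $h_c$ is held in the block where it was installed. On each other block $B$ is a subset of $A$, so that block holds either an older installed write or no word. By Lemma 1(i), $\phi(B)=0$ exactly when one of the writes $h_c$ fails $\theta$. Letting $\theta$ vary, we learn which tests each $h_c$ fails. Lemma 1(ii) then determines $h$. □

### A.4 The Encoding Argument

**Lemma 7** Let $N=\lfloor(S\Lambda)^{1/K}\rfloor$ and $\ell=\lceil\log T\rceil$. Then

$$T\ \ge\ (M+1)^{-K}\left(\frac{E}{2dK(\ell+1)N}\right)^{d-2}.$$

**Proof:** For $\tau\in[T]$, the set $\bigcup_{v\in\mathrm{Mem}(\tau)}L(v)$ has at most $S\Lambda<(N+1)^K$ points. The polynomials in $\mathbb Q[X_1,\dots,X_K]$ of degree at most $N$ in each variable form a space of dimension $(N+1)^K$. So we can fix a nonzero such polynomial $p_\tau$ that vanishes on this set. For $\tau=0$ and $\tau>T$ put $p_\tau=1$. These polynomials depend only on the trace. They have two properties.

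- **(P1)** At a position with line $u$ and contents $h$, we have $p_u(h)=0$.
- **(P2)** If a step leads from a line $u>\tau$ to a position with line $v$ and contents $h$, and $p_\tau(h)\ne0$, then $v>\tau$.

Property (P1) holds because $u\in\mathrm{Mem}(u)$. For (P2), if $v\le\tau$ then $v\in\mathrm{Mem}(\tau)$, and $h\in L(v)$ would be a zero of $p_\tau$.

A *dyadic interval* is a set of integers $I=(\tau,\tau+2^e]$, where $0\le e\le\ell$ and $\tau$ is a nonnegative multiple of $2^e$. Its *pivot* is $\mu=\tau+\lceil2^e/2\rceil$. Below, $\tau$ and $\mu$ always refer to the current interval.

**The strategy.** We choose one walk for each tuple of scripts. Alongside it we maintain a dyadic interval $I$ such that, at every position,

$$u\in I\qquad\text{and}\qquad p_\tau(h)\ne0. \tag{1}$$

Initially $I=(0,2^\ell]$. A step that closes no block leaves $h$ unchanged, so it preserves (1) by (P2). Suppose that a step from line $u$, with contents $h$, closes the $s$th block $i_s$. We proceed as follows.

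1. While $p_\mu(h)\ne0$, replace $I$ by the half of $I$ that contains $u$. The new value of $\tau$ is the old $\tau$ or the old $\mu$, so (1) is preserved. If $I$ becomes a single point then $\mu=u$, and the loop stops by (P1). So the loop ends, with $p_\mu(h)=0$.
2. Let $c\in[K]$ be least such that $p_\mu(h_1,\dots,h_c,X_{c+1},\dots,X_K)$ is the zero polynomial.
3. Let $y_s$ be the least completion of block $i_s$ of type $\mathrm{write}(c,s)$, which exists by Lemma 4(i). Let $h'$ be $h$ with $h_c$ replaced by $y_s$. Install $y_s$ if $p_\tau(h')\ne0$, and install nothing otherwise.

In both cases $p_\tau$ is nonzero on the new contents. So (1) holds after the step, by (P2).

**The word that is lost.** After this step, one of $h_c$ and $y_s$ is absent from coordinate $c$ of the contents. We show that it lies in a set of size at most $N$.

If $y_s$ is installed, the old value $h_c$ belongs to

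$$\{\,y: p_\mu(h_1,\dots,h_{c-1},y,X_{c+1},\dots,X_K)\equiv0\,\}. \tag{2}$$

By the choice of $c$, the polynomial $p_\mu(h_1,\dots,h_{c-1},X_c,\dots,X_K)$ is nonzero. The coefficient of some monomial in $X_{c+1},\dots,X_K$ is therefore a nonzero polynomial in $X_c$ of degree at most $N$. Every element of (2) is a root of that coefficient.

If $y_s$ is not installed, it belongs to

$$\{\,y: p_\tau(h_1,\dots,h_{c-1},y,h_{c+1},\dots,h_K)=0\,\}. \tag{3}$$

This is the set of roots of a univariate polynomial of degree at most $N$. That polynomial is nonzero because $p_\tau(h)\neq 0$.

Both sets are determined by $I$, by $c$, and by the coordinates of $h$ other than $c$. The step does not change those coordinates.

**The code.** We encode $(a_1,\dots,a_d)$ by the final line, the final contents, the scripts of the two blocks that remain open, and the following data for each $s\in[d-2]$:

- the block $i_s$;
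- the exponent $e$ of $I$ at the end of item 1;
- the register $c$;
- whether $y_s$ was installed;
- the index, in increasing order, of $h_c$ in (2) or of $y_s$ in (3), as appropriate.

The number of codes is at most

$$T\,(M+1)^K\,E^2\,\big(2dK(\ell+1)N\big)^{d-2}.$$

**Decoding.** The intervals are nested, and by (1) they all contain the final line. So each is determined by its exponent $e$.

Now process $s=d-2,\dots,1$, starting from the final contents. Suppose that we know the contents after the $s$th closing. If $y_s$ was installed, it is coordinate $c$ of these contents, and the index into (2) gives the previous value of that coordinate. Otherwise the contents did not change, and the index into (3) gives $y_s$. In either case we learn $y_s$ and the contents before the $s$th closing.

Knowing every $y_s$ and whether it was installed, we replay the walk from line $T$. When a free variable $x_{i_s,j}$ is read, the script bit is 1 exactly when $j\in y_s$, because $y_s$ is a completion of block $i_s$. The scripts of the two remaining blocks are part of the code. So the replay is determined, and it reveals all $b-r$ bits of each $a_{i_s}$.

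The encoding is therefore injective on the $E^d$ tuples of scripts. Comparing the two counts proves the lemma. □

### A.5 Proofs of Theorems 1 and 2

Take $g=\lceil8/\epsilon\rceil$, and then a sufficiently large constant $K\ge3g+1$. For Theorem 1 use setting (L). For Theorem 2 use setting (C) with $t=\max(10,\lceil3/\epsilon\rceil)$. Let $d$ be sufficiently large.

Clauses have length at most $2gt$, which is $O(\log n)$ in (L) and constant in (C). Also $W\le n^{3gK}$ and $|\phi|\le d^{7g}\le W^\epsilon$. In the exponents $O(g)$ and $O(1/K)$ below, the implied constants are absolute.

**Statement (a), in both settings.** Take $m=b$, so that $\rho$ is empty. Always branch on the first variable, in block order, that occurs in an unsolved formula of the current call.

For #DPLL-SimpleCache, every formula encountered is $\phi|_\sigma$ for some prefix $\sigma$, since skipped variables do not occur in it and may be set to 0. The algorithm branches on each formula at most once. By Lemma 3 it branches at most $R_b$ times.

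For #DPLL-Cache, we claim that the unsolved components of each call that branches are components of $\phi|_\sigma$, for a prefix $\sigma$ that produces no empty clause. This holds for the first call. Suppose it holds for a call that branches on $x$, and extend $\sigma$ by zeros to all variables before $x$. All literals are negative, so this only deletes clauses, and it does not affect the unsolved components. The claim follows for the two recursive calls, either of which returns at once if an empty clause arises. Moreover, the component being branched on is the one that contains the first variable after the extended prefix. By Lemma 3 there are at most $R_b$ such components.

A formula with only negative literals and no empty clause is satisfiable. So each recursive call either has an empty clause among its new components or solves all its components. Hence every component that is branched on is then cached, and is never branched on again.

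With the cache stored as a trie, each call takes time $|\phi|^{O(1)}$. Both algorithms therefore take time at most

$$d^{O(g)}R_b\le d^{(3g+1)K+O(g)}=W^{1+1/(3g)+O(1/K)}\le W^{1+\epsilon}.$$

**The lower bounds.** Let $S=W^\alpha$ with $\alpha\in[0,1]$. Since $K\ge3g+1$,

$$N\le d^{3g\alpha}\cdot d\gamma\cdot(d\beta)^{1/K}\le d^{3g\alpha+5+o(1)} .$$

We claim that

$$\log T\ \ge\ (1-\alpha-\epsilon/2)\cdot3gd\log d . \tag{4}$$

This is clear if $T>d^{3gd}$. Otherwise $\ell+1\le d^{1+o(1)}$, and so

$$\frac{E}{2dK(\ell+1)N}\ \ge\ d^{\,3g(1-\alpha)-10-o(1)} .$$

All error terms are uniform in $\alpha$, and $K\log(M+1)=O(\log d)$. For large $d$, Lemma 7 thus gives $\log T\ge(3g(1-\alpha)-11)\,d\log d$. This implies (4), because $11/(3g)\le\epsilon/2$.

In setting (L) we have $n=(1+o(1))\,3gd\log d$, so (4) gives Theorem 1(b).

In setting (C), take $\alpha=1-\epsilon$. Then (4) gives $\log T\ge d$. Since $n=O(d^{1+\epsilon})$, we have $n^{1-\epsilon}=O(d^{1-\epsilon^2})$, which is at most $d$ for large $d$. This proves Theorem 2.

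**Statement (c), in setting (L).** Put $m=\lfloor(\alpha-\epsilon/2)b\rfloor$, which is at least 1 for large $d$. Branch first on the first $b-m$ variables of every block, caching nothing at these levels. Below each resulting assignment $\rho$, run #DPLL-SimpleCache in block order, and then empty the cache.

Lemma 3 bounds the cache by $R_m$ entries, and the stack holds $O(n)$ values. Since $2^{bK}=\Theta(W)$, the memory is at most

$$W^{\alpha-\epsilon/2+1/(3g)+O(1/K)}\le W^\alpha .$$

The time is $2^{d(b-m)}n^{O(1)}$. We have $d(b-m)\le(1-\alpha+\epsilon/2)n+d$ and $d=o(n)$. So the time is at most $2^{(1-\alpha+\epsilon)n}$. □

### A.6 Proof of Theorem 3

Take the formulas constructed for Theorem 1, with $\epsilon/4$ in place of $\epsilon$. #DPLL-Cache solves them in polynomial time.

**DDP and #DPLL-Space.** Both are backtracking counters. DDP holds $O(n)$ values. In #DPLL-Space, every cached component is either a component of the input or was created by a call that is still on the stack. There are at most $n$ such calls, and each creates $O(n)$ components. So both algorithms have memory $O(n^2)$. Since $n\le|\phi|\le W^{\epsilon/4}$, this is at most $W^{3\epsilon/4}$ for large $n$. Theorem 1(b) gives time at least $2^{(1-\epsilon)n}$.

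For the other two algorithms we use two facts about $\phi$.

First, it has at least $E^d=2^{(1-1/g-o(1))n}\ge2^{(1-\epsilon)n}$ models. To see this, write any script on the first $b-r$ variables of each block and set the other variables to 0.

Second, any two variables occur together in a clause. Within a block they share a clause of the first kind. In different blocks they share a clause of the second kind, by Lemma 4(i) at the start of a walk.

**AND/OR-Cache$^+$.** The primal graph is complete, so every pseudo tree is a single chain. The algorithm uses its cache only at the bottom of a chain, where all variables are now instantiated. Propagation cannot discard an instantiation that agrees with a model. So every model is reached on a separate branch.

**RC-Cache$^+$.** Fix a branch decomposition. For each variable, consider the smallest subtree containing the leaves whose clauses mention it. These subtrees intersect pairwise, so by the Helly property of trees they have a common node $\nu$. This node is not a leaf, since no clause contains all variables. Every variable therefore occurs in at least two of the three parts around $\nu$: its left subtree, its right subtree, and the rest. So every variable belongs to the label of $\nu$, which indexes the cache, or to the cutset instantiated at $\nu$.

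Fix a model $B$. At each node on the path from the root to $\nu$, the algorithm executes a call whose cache key agrees with $B$. This is clear at the root. If it holds at a node, then that call tries the instantiation of its cutset given by $B$, since propagation within the subproblem cannot discard it. The resulting call to the next node has a key that agrees with $B$, and the first call with that key is not answered from the cache.

Thus $B$ occurs at $\nu$ as a pair consisting of a key and a cutset instantiation. This pair assigns all variables, so different models give different pairs. The running time is at least the number of models. □
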